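# A Forward Proof of the Alleviation of Pathological Sharpness in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting the batch mean from the output of a wide random network removes the pathologically large eigenvalues of its Fisher information matrix (FIM), provided that the sample size grows with the width. Karakida, Akaho and Amari derived this result from the mean field theory of backpropagation and the gradient independence assumption. We give a short, self-contained proof that uses neither. We differentiate the network along two independent random directions in parameter space. These derivatives travel forward with the activations and are exactly Gaussian given the preceding layer. A variance computation and the Gaussian fourth-moment formula then give the eigenvalue statistics for all sample sizes at once. The proof covers every non-constant Lipschitz activation, with or without bias terms.

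## 1 Introduction

The FIM of a deep neural network (DNN) describes the local geometry of its parameter space, and its largest eigenvalue limits the learning rate of gradient descent. In a typical random DNN of width $M$, this eigenvalue has order $M$ [2]. The phenomenon is called *pathological sharpness*. The main theorem of Karakida et al. [1, Theorem 3.3] shows that one ingredient of batch normalization [3], mean subtraction in the last layer, lowers the order to at most $\sqrt M$ when the sample size $T$ is proportional to $M$.

The derivation in [1] passes through the backpropagated signals. They are hard to analyze because they reuse the weights of the forward pass. Their limits are taken from Yang's general theory [6], and their convergence rate is obtained by assuming that the reused weights can be replaced by independent copies. The largest eigenvalue is then estimated by one argument for bounded $T$ and by another for $T\propto M$.

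In this study, we avoid backward signals altogether. We represent inner products of gradients as covariances of random directional derivatives, which obey a forward recursion. One induction on a $6\times6$ covariance matrix gives both the limit and the rate (Lemma 3.1). The spectrum of the FIM is then that of a scaled projector plus a controlled error, which proves the theorem without gradient independence (Theorem 3.2). The whole proof is in Supplementary Material A. It uses no limit theorem for neural networks and no estimate from random matrix theory.

As a separate application, we improve the upper bound from $\sqrt M$ to $M^{\varepsilon}$ (Theorem 3.3). The proof of the main theorem does not use this improvement.

## 2 Preliminaries

### 2.1 Model architecture

We use the model of [1]. For $L\ge2$ and inputs $h^0(t)=x(t)$, $t=1,\dots,T$, let
$$u^l=W^lh^{l-1}+b^l\quad(1\le l\le L),\qquad h^l=\phi(u^l)\quad(1\le l\le L-1).$$
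The widths are $M_l=\alpha_lM$ for $0\le l\le L-1$, and $M_L=C$. The numbers $L$, $C$ and $\alpha_l>0$ are fixed. The variables
$$W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b_i^l\sim\mathcal N(0,\sigma_b^2),\qquad x_j(t)\sim\mathcal N(0,1)$$
are independent, with $\sigma_w>0$ and $\sigma_b\ge0$. The vector $\theta$ of weights and biases has dimension $P=\alpha M^2+O(M)$, where $\alpha:=\sum_{l=1}^{L-1}\alpha_l\alpha_{l-1}$.

As in [1], the activation $\phi$ is non-constant and has a bounded weak derivative, so it is Lipschitz. We fix a bounded Borel version of $\phi'$ and define all gradients by the chain rule. The activation may depend on the layer, which we suppress in the notation.

The symbol $\mathbb E$ averages over all randomness. The letter $c$ denotes constants independent of $M$, $T$ and all indices. We write $X=O_2(r)$ if $\mathbb EX^2\le cr^2$. In asymptotic statements, $X\sim Y$ means that $X/Y\to1$ in probability. We denote the spectral or Euclidean norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, the entrywise product by $\circ$, and the $d\times d$ all-ones matrix by $J_d$.

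### 2.2 Order parameters in forward form

We arrange the usual order parameters [1, 4, 5] in $2\times2$ matrices. Starting from $\hat Q^0=I_2$, set
$$Q^l=\sigma_w^2\hat Q^{l-1}+\sigma_b^2J_2,\qquad \hat Q^l=\mathbb E[\phi(v)\phi(v)^\top],\qquad D^l=\mathbb E[\phi'(v)\phi'(v)^\top],$$
where $v$ has law $\mathcal N(0,Q^l)$. Set also $\tilde Q^L=J_2$ and $\tilde Q^l=\sigma_w^2D^l\circ\tilde Q^{l+1}$. In the notation of [1], $\hat Q^l$ and $\tilde Q^l$ have diagonal entries $\hat q^l_t,\tilde q^l_t$ and off-diagonal entries $\hat q^l_{st},\tilde q^l_{st}$. The constants $\kappa_1,\kappa_2$ are defined by
$$\alpha\begin{pmatrix}\kappa_1&\kappa_2\\ \kappa_2&\kappa_1\end{pmatrix}=\sum_{l=1}^L\alpha_{l-1}\,\tilde Q^l\circ\hat Q^{l-1}.\tag{1}$$
This sum equals $K^L$, as one sees by unrolling the recursion of the neural tangent kernel (NTK) [7],
$$K^1=\alpha_0I_2,\qquad K^{l+1}=\sigma_w^2D^l\circ K^l+\alpha_l\hat Q^l.\tag{2}$$

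All the matrices $Q^l$, $\hat Q^l$ and $K^l$ are positive definite. Indeed, if $\hat Q^{l-1}\succ0$, then $Q^l\succ0$ and $v$ has full support. Since $\phi$ is continuous and non-constant, no non-trivial linear combination of $\phi(v_1)$ and $\phi(v_2)$ vanishes almost surely. Thus $\hat Q^l\succ0$. Entrywise products preserve positive semi-definiteness, so (2) gives $K^l\succ0$. In particular, $\kappa_1>\kappa_2$.

### 2.3 Sharpness under mean subtraction

For $T\ge2$, the normalized output and its FIM are
$$\bar f_k(t)=u_k^L(t)-\frac1T\sum_{s=1}^Tu_k^L(s)+\beta_k,\qquad F=\frac1T\sum_{k=1}^C\sum_{t=1}^T\nabla_\theta\bar f_k(t)\nabla_\theta\bar f_k(t)^\top,$$
where the $\beta_k$ are constants. Let $m_\lambda=\operatorname{tr}F/P$ be the mean eigenvalue and $\lambda_{max}$ the largest one. A network is *non-centered* if $\sigma_b\neq0$ or $\phi$ has a non-zero Gaussian mean. The result to be proved is the following.

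**Theorem 2.1** ([1, Theorem 3.3]). *For a non-centered network, $m_\lambda\sim(1-1/T)(\kappa_1-\kappa_2)C/M$ as $M\to\infty$. Moreover:*

*(i) If $T=O(1)$, then $\lambda_{max}\sim\alpha(\kappa_1-\kappa_2)M/T$.*

*(ii) If $\rho=M/T$ is constant and gradient independence is assumed, then asymptotically*
$$\rho\alpha(\kappa_1-\kappa_2)+c_1\le\lambda_{max}\le\sqrt{\big(C\alpha^2\rho(\kappa_1-\kappa_2)^2+c_2\big)M}\tag{3}$$
*for non-negative constants $c_1,c_2$.*

In [1], $c_1$ and $c_2$ arise from the squared norm of a random remainder whose size is given by the central limit theorem. They are thus of order one in probability.

## 3 Alleviation of pathological sharpness without backward signals

### 3.1 Random directional derivatives

Define two $CT\times CT$ matrices by
$$\Theta_{ks,k't}=\frac1M\nabla_\theta u_k^L(s)^\top\nabla_\theta u_{k'}^L(t),\qquad \bar\Theta=\alpha\,I_C\otimes\big((\kappa_1-\kappa_2)I_T+\kappa_2J_T\big).$$

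**Lemma 3.1.** *Every entry of $\Theta-\bar\Theta$ is $O_2(M^{-1/2})$.*

The proof is in Supplementary Materials A.1 and A.2. It uses *probes*, that is, independent vectors $\xi$ with law $\mathcal N(0,I_P/M)$. Given the network and its inputs, $\Theta$ is the covariance of the derivatives $\xi^\top\nabla_\theta u_k^L(t)$. These derivatives are computed from the first layer upward, so each weight matrix acts only on vectors independent of it. One probe represents an entry of $\Theta-\bar\Theta$, and two probes represent its square.

### 3.2 Eigenvalue statistics

Mean subtraction annihilates $J_T$ and turns $\bar\Theta$ into a multiple of a projector. This leads to a quantitative form of Theorem 2.1.

**Theorem 3.2.** *Consider any network of Section 2.1 and any $T\ge2$. With $\mu:=\alpha(\kappa_1-\kappa_2)M/T$,*
$$m_\lambda=(1-1/T)(\kappa_1-\kappa_2)C/M+O_2(M^{-3/2}),\tag{4}$$
$$\lambda_{max}=\mu+O_2(\sqrt M),\qquad\lambda_{max}\ge\mu+O_2(\sqrt M/T).\tag{5}$$
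*In particular:*

*(i) If $T=O(1)$, or more generally $T=o(\sqrt M)$, then $\lambda_{max}\sim\mu$.*

*(ii) If $\rho=M/T$ is constant, then for each $\delta>0$ there is a constant $c_2$ such that, with probability at least $1-\delta$,*
$$\rho\alpha(\kappa_1-\kappa_2)-c_2M^{-1/2}\le\lambda_{max}\le\sqrt{c_2M}.$$
*Bounds of the same form hold for $\mathbb E\lambda_{max}$.*

The proof is in Supplementary Material A.3. Part (ii) gives the asymptotic inequalities (3) with $c_1=0$, and a remark after the proof recovers the particular $c_1,c_2$ of [1]. Neither gradient independence nor the non-centered condition is needed.

### 3.3 Sharper bounds for proportional sample size

Combined with a standard matrix inequality, the same recursion goes beyond Theorem 2.1.

**Theorem 3.3.** *Consider any network of Section 2.1 with $\rho=M/T$ constant. Fix $\varepsilon>0$ and*
$$0<c_1<\frac{\alpha_{L-1}(\hat q_t^{L-1}-\hat q_{st}^{L-1})^2}{\alpha(\kappa_1-\kappa_2)}.$$
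*With probability tending to one, $\rho\alpha(\kappa_1-\kappa_2)+c_1\le\lambda_{max}\le M^\varepsilon$.*

The proof is in Supplementary Material B. Thus (3) also holds with probability tending to one for a deterministic $c_1>0$ and $c_2=0$.

## 4 Related work

**FIM and normalization.** Theorem 2.1, the passage to the reversed Gram matrix and the centering projector are due to [1]. That paper also uses a norm perturbation bound for fixed $T$, which we apply to all $T$. A later study by the same authors [9] restates (3), still under gradient independence. Fan and Wang [17] obtained the limiting spectrum and a norm bound for the NTK when $T\propto M$, for centered, twice differentiable activations without biases. The Taylor expansion in Supplementary Material B follows their approach and that of El Karoui [18].

**Neural tangent kernel.** The limit in Lemma 3.1 is well known. Jacot et al. [7] proved it with the widths diverging one after another, and Yang [6, 10] treated simultaneous limits by Gaussian conditioning. Arora et al. [11] obtained the rate $M^{-1/4}$ for ReLU networks. Terjék and González-Sánchez [12] obtained $M^{-1/2}$ up to logarithms for activations $az+b|z|$, by proving an approximate form of gradient independence. Quantitative theories for general tensor programs have appeared recently [13, 14]. We claim no priority for the rate. Our contribution is the short route to it and to Theorem 2.1.

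**Forward propagation of derivatives.** He et al. [8] used the derivative along an independent Gaussian direction to sample Gaussian processes with NTK covariance, and identified its infinite-width limit. This is the closest precedent for our probes. Layerwise propagation of covariance errors, as in Lemma A.1, is standard for Gaussian process limits [15], and Hanin [16] propagated input derivatives together with the activations. Writing a squared average as an average over two replicas is a classical device of statistical physics.

## 5 Discussion

The alleviation of sharpness by mean subtraction can be established from the forward pass alone. Smoothness of the activation plays no role, because the limiting covariances are non-singular and we can differentiate the Gaussian density instead. Our constants depend on the depth and on the smallest eigenvalues of these covariances, so growing depth or nearly coincident inputs would need further estimates. We also do not determine the exact order of $\lambda_{max}$ between the two bounds of Theorem 3.3.

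## References

[1] R. Karakida, S. Akaho, S. Amari. The normalization method for alleviating pathological sharpness in wide neural networks. NeurIPS, 2019. arXiv:1906.02926.

[2] R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: Mean field approach. AISTATS, 2019.

[3] S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[4] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[5] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[6] G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

[7] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

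[8] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[9] R. Karakida, S. Akaho, S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992, 2019.

[10] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[11] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[12] D. Terjék, D. González-Sánchez. MLPs at the EOC: Concentration of the NTK. arXiv:2501.14724, 2025.

[13] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

[14] Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[15] A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. Machine Learning 113, 2024.

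[16] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. JMLR, 2024.

[17] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.

[18] N. El Karoui. The spectrum of kernel random matrices. Annals of Statistics 38, 2010.

[19] J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. High Dimensional Probability VII, 2016. arXiv:1506.04711.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Materials

## A Proof of the main theorem

All network variables below are bounded by polynomials in finitely many Gaussian variables, so all their moments exist.

### A.1 One layer

**Lemma A.1.** *Let $\psi:\mathbb R^d\to\mathbb R^d$ be a Borel map with $\|\psi(z)\|\le c(1+\|z\|)$, and let $V(\Sigma)$ be the mean of $\psi(z)\psi(z)^\top$ under $\mathcal N(0,\Sigma)$. Fix $\Sigma_*\succ0$. If $z_1,\dots,z_m$ are i.i.d. $\mathcal N(0,\Sigma)$ given a random $\Sigma\succeq0$, then*
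$$\mathbb E\Big\|\frac1m\sum_i\psi(z_i)\psi(z_i)^\top-V(\Sigma_*)\Big\|_F^2\le c\Big(\mathbb E\|\Sigma-\Sigma_*\|_F^2+\frac1m\Big),$$
*where $c$ depends only on $\psi$ and $\Sigma_*$.*

*Proof.* Differentiating the Gaussian density under the integral shows that $V$ is smooth near $\Sigma_*$. Also, $\|V(\Sigma)\|_F\le c(1+\|\Sigma\|_F)$ everywhere. Using the first fact in a small ball around $\Sigma_*$ and the second outside it, we get
$$\|V(\Sigma)-V(\Sigma_*)\|_F\le c\|\Sigma-\Sigma_*\|_F\qquad\text{for all }\Sigma\succeq0.$$
Given $\Sigma$, the average has mean $V(\Sigma)$ and total variance at most
$$\mathbb E\big[\|\psi(z_1)\|^4\mid\Sigma\big]/m\le c(1+\|\Sigma-\Sigma_*\|_F^2)/m.$$
Add the squared bias and the variance, and average over $\Sigma$. ∎

### A.2 Two probes: proof of Lemma 3.1

**Forward recursion.** Take independent probes $\xi_1,\xi_2$. Write $W_a^l,b_a^l$ for the components of $\xi_a$, and put $\partial_a=\xi_a^\top\nabla_\theta$. The chain rule gives $\partial_ah^0=0$ and
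$$\partial_au^{l+1}=W^{l+1}\partial_ah^l+W_a^{l+1}h^l+b_a^{l+1},\qquad\partial_ah^l=\phi'(u^l)\circ\partial_au^l.\tag{S.1}$$

Fix samples $s\ne t$, and regard $u_i^l$ and $h_i^l$ as vectors in $\mathbb R^2$ holding the values at $s$ and $t$. Define vectors in $\mathbb R^6$ by
$$z_i^l=(u_i^l,\partial_1u_i^l,\partial_2u_i^l),\qquad y_i^l=(h_i^l,\partial_1h_i^l,\partial_2h_i^l).$$
In a hidden layer, $y_i^l=\psi(z_i^l)$ with
$$\psi(v,w_1,w_2)=\big(\phi(v),\ \phi'(v)\circ w_1,\ \phi'(v)\circ w_2\big).$$
This map has linear growth because $\phi'$ is bounded.

Let $S^l=M_l^{-1}\sum_iy_i^l(y_i^l)^\top$, and let $H^l$ be its upper left $2\times2$ block. Let $\mathcal F_l$ be generated by the inputs and the first $l$ layers of $\theta,\xi_1,\xi_2$. Given $\mathcal F_l$, the vector $z_i^{l+1}$ is linear in the $i$-th rows of the new weights, biases and probes. Hence the $z_i^{l+1}$ are conditionally i.i.d. centered Gaussian vectors, with covariance
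$$\Sigma^{l+1}=\sigma_w^2S^l+\operatorname{diag}\big(\sigma_b^2J_2,\ \alpha_lH^l+J_2/M,\ \alpha_lH^l+J_2/M\big).\tag{S.2}$$

Put $\Sigma_*^l=\operatorname{diag}(Q^l,K^l,K^l)$, which is positive definite by Section 2.2. We claim that
$$\mathbb E\|\Sigma^l-\Sigma_*^l\|_F^2\le c/M\qquad(1\le l\le L).\tag{S.3}$$
For $l=1$, this follows from (S.2), since $S^0=\operatorname{diag}(H^0,0,0)$ and $\mathbb E\|H^0-I_2\|_F^2=6/M_0$.

Suppose that it holds for some $l<L$. Under $\mathcal N(0,\Sigma_*^l)$, the vectors $v,w_1,w_2$ are independent and centered, so
$$V(\Sigma_*^l)=\operatorname{diag}(\hat Q^l,\ D^l\circ K^l,\ D^l\circ K^l).$$
By Lemma A.1, $S^l$ equals this matrix up to $O_2(M^{-1/2})$. Substituting into (S.2) and using (2) proves (S.3) for $l+1$.

**Readout.** Fix $k,k'$ and $r\in\{s,t\}$, so that diagonal entries are covered too. Set
$$X_a=\partial_au_k^L(s),\qquad Y_a=\partial_au_{k'}^L(r),\qquad\tau=\bar\Theta_{ks,k'r}.$$
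Given $\theta$ and the inputs, $X_1Y_1$ and $X_2Y_2$ are independent, and each has mean $\Theta_{ks,k'r}$. Therefore
$$\mathbb E(\Theta_{ks,k'r}-\tau)^2=\mathbb E\big[(X_1Y_1-\tau)(X_2Y_2-\tau)\big].\tag{S.4}$$

We evaluate the right-hand side by conditioning on $\mathcal F_{L-1}$ instead, and write $\langle\cdot\rangle$ for this conditional mean. The four variables are now jointly Gaussian and centered. The Gaussian fourth-moment formula gives
$$\begin{aligned}\big\langle(X_1Y_1-\tau)(X_2Y_2-\tau)\big\rangle={}&(\langle X_1Y_1\rangle-\tau)(\langle X_2Y_2\rangle-\tau)\\&+\langle X_1X_2\rangle\langle Y_1Y_2\rangle+\langle X_1Y_2\rangle\langle Y_1X_2\rangle.\end{aligned}$$
Each of the six factors is either zero or an entry of $\Sigma^L-\Sigma_*^L$:

- If $k\neq k'$, then $\tau=0$ and every $\langle X_aY_b\rangle$ vanishes.
- If $k=k'$, then $\tau$ is the entry of $K^L$ corresponding to $\langle X_aY_a\rangle$, by (1).
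- The remaining factors couple different probes at the same output unit, and $\Sigma_*^L$ vanishes at those positions.

Thus (S.4) is at most $3\,\mathbb E\|\Sigma^L-\Sigma_*^L\|_F^2\le c/M$. ∎

### A.3 Eigenvalues: proof of Theorem 3.2

Let $G=I_T-J_T/T$. Then $\Pi=I_C\otimes G$ is an orthogonal projector of rank $n=C(T-1)$. If $R$ has columns $\nabla_\theta u_k^L(t)$, then $F=(R\Pi)(R\Pi)^\top/T$ and $R^\top R=M\Theta$. Since $GJ_T=0$, the non-zero eigenvalues of $F$ are those of
$$\frac MT\Pi\Theta\Pi=\mu\Pi+\mathcal E,\qquad\mathcal E:=\frac MT\Pi(\Theta-\bar\Theta)\Pi.$$

The matrix $\Theta-\bar\Theta$ has $(CT)^2$ entries, and $\sum_{i,j}|\Pi_{ij}|=2n$. Lemma 3.1 therefore gives
$$\|\mathcal E\|_F\le\frac MT\|\Theta-\bar\Theta\|_F=O_2(\sqrt M),\qquad\operatorname{tr}\mathcal E=\frac MT\sum_{i,j}\Pi_{ij}(\Theta-\bar\Theta)_{ij}=O_2(\sqrt M).$$
Now (4) and (5) follow from
$$m_\lambda=\frac{n\mu+\operatorname{tr}\mathcal E}P,\qquad|\lambda_{max}-\mu|\le\|\mathcal E\|_F,\qquad\lambda_{max}\ge\frac{\operatorname{tr}F}n=\mu+\frac{\operatorname{tr}\mathcal E}n.$$
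The second relation is the triangle inequality for the spectral norm, and the third uses $\operatorname{rank}F\le n$. Since $\kappa_1>\kappa_2$, parts (i) and (ii) follow from (5) by Chebyshev's inequality and by taking expectations. ∎

**Remark on the constants.** For $\rho=M/T$ constant, the choices made in [1] correspond to $c_2=\|\mathcal E\|_F^2/M$ and $c_1=c_2/(C\alpha(\kappa_1-\kappa_2))$. Both have bounded expectation. Since $\operatorname{tr}F^2=n\mu^2+2\mu\operatorname{tr}\mathcal E+c_2M$, the inequalities $\operatorname{tr}F^2/\operatorname{tr}F\le\lambda_{max}\le(\operatorname{tr}F^2)^{1/2}$ give (3) with these choices, up to factors tending to one in probability.

**Remark on gradient independence.** One may also read the assumption as a change of model, in which the chain rule uses independent copies of the weights. Then $W^{l+1}$ in (S.1) is replaced by its copy. In (S.2), the blocks coupling $u$ to $\partial_au$ become zero, which is already their value in $\Sigma_*^{l+1}$. The same proof therefore covers that model.

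## B Proof of the sharper bounds

This section is needed only for Theorem 3.3. Throughout, $\rho=M/T$ is constant. We write $X=O_*(r)$ if $\|X\|_{L^p}\le c_pr$ for every finite $p$, and $O_P$ for an order in probability. The maximum of polynomially many $O_*(1)$ variables has expectation at most $M^{o(1)}$.

### B.1 Higher moments

For independent centered variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_{i\le m}X_i\|_{L^p}\le c_p\sqrt m\max_i\|X_i\|_{L^p}$. Using it in place of the variance computation proves Lemma A.1 with $p$-th powers and with $m^{-p/2}$ in place of $1/m$. The induction of A.2 then works in $L^p$, for any fixed number of probes.

For even $p$, use $p$ probes to write $\mathbb E(\Theta_{ks,k'r}-\tau)^p=\mathbb E\prod_{a=1}^p(X_aY_a-\tau)$. Wick's formula expands the conditional mean of the product as a sum over pairings. A pair $\{X_a,Y_a\}$ contributes $\langle X_aY_a\rangle-\tau$, and any other pair contributes its covariance. Again, every factor is zero or an entry of $\Sigma^L-\Sigma_*^L$. Hence, entrywise,
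$$\Sigma^l-\Sigma_*^l=O_*(M^{-1/2}),\qquad y_i^l=O_*(1),\qquad\Theta-\bar\Theta=O_*(M^{-1/2}).\tag{S.5}$$

### B.2 Upper bound

We use two general results. First, $\|W^l\|=O_*(1)$ [20, Theorem 4.4.5]. Second, a sum $Z=\sum_iZ_i$ of independent centered $d_1\times d_2$ matrices satisfies [19, Theorem I]
$$\mathbb E\|Z\|^2\le c\log^2(d_1+d_2)\Big(\|\mathbb EZZ^\top\|+\|\mathbb EZ^\top Z\|+\mathbb E\max_i\|Z_i\|^2\Big).\tag{S.6}$$

**Hidden layers.** Use one probe and all $T$ samples. Denote the resulting versions of $y_i^l,S^l,\Sigma^l$ by $\mathbf y_i^l\in\mathbb R^{2T}$ and $\mathbf S^l,\boldsymbol\Sigma^l\in\mathbb R^{2T\times2T}$. Call such a matrix *small* if each of its four $T\times T$ blocks $A$ satisfies $\mathbb E\|GAG\|\le M^{o(1)}$. We prove three implications.

*(a) If $\mathbb E[\mathbf S^l\mid\mathcal F_{l-1}]$ is small, so is $\mathbf S^l$.* Apply (S.6) conditionally to
$$Z_i=M_l^{-1/2}\epsilon_i(I_2\otimes G)\mathbf y_i^le_i^\top,$$
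where the $\epsilon_i$ are independent random signs and the $e_i$ are coordinate vectors. Then $ZZ^\top=(I_2\otimes G)\mathbf S^l(I_2\otimes G)$, so the hypothesis controls the first term. The conditional mean of $Z^\top Z$ is diagonal, with entries $\mathbb E[\|Z_i\|^2\mid\mathcal F_{l-1}]$. The bound $\|Z_i\|^2=O_*(1)$ thus controls the other two terms.

*(b) If $\mathbf S^l$ is small, so is $\boldsymbol\Sigma^{l+1}$.* This follows from (S.2), with $J_T$ in place of $J_2$.

*(c) If $\boldsymbol\Sigma^l$ is small, so is $\mathbb E[\mathbf S^l\mid\mathcal F_{l-1}]$.* Let $A$ be a block of the latter matrix. For $s\ne t$, $A_{st}$ is a fixed entry of $V(\Sigma)$, where $\Sigma$ is the $4\times4$ submatrix of $\boldsymbol\Sigma^l$ belonging to $s,t$. By smoothness and linear growth, the first-order Taylor expansion of $V$ at $\Sigma_*^l$ has error at most $c\|\Sigma-\Sigma_*^l\|_F^2$ for all $\Sigma\succeq0$. Hence (S.5) gives
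$$A_{st}=A'_{st}+a_s+b_t+O_*(1/M),$$
where $A'$ is a fixed linear combination of the blocks of $\boldsymbol\Sigma^l$, and $a_s,b_t=O_*(1)$. For $s=t$, the same identity holds with error $O_*(1)$. Multiplication by $G$ on both sides removes $a_s+b_t$. The off-diagonal errors have Frobenius norm $O_*(1)$, and the diagonal errors have expected spectral norm at most $M^{o(1)}$. This proves (c).

Starting from $\mathbb E\mathbf S^0=\operatorname{diag}(I_T,0)$, with $\mathcal F_{-1}$ trivial, we conclude that $\mathbf S^{L-1}$ is small.

**Last layer.** We have $\lambda_{max}\le\sum_k\|R_k\|^2$, where $R_k=T^{-1/2}[\nabla_\theta u_k^L(t)]_{t\le T}\,G$. The rows of $R_k$ belonging to the last layer have Gram matrix $\alpha_{L-1}\rho\,G\mathbf S^{L-1}_{11}G$, which is already controlled. The other rows form the matrix
$$Z=\sum_jW^L_{kj}A_j,\qquad A_j=T^{-1/2}[\nabla_\theta h_j^{L-1}(t)]_{t\le T}\,G.$$

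Let $B_t^l$ be the Jacobian of $h^l(t)$ with respect to $\theta$. The chain rule gives $\|B_t^{l+1}\|\le c(\|W^{l+1}\|\|B_t^l\|+\|h^l(t)\|+1)$. Hence $B:=T^{-1}\sum_t\|B_t^{L-1}\|^2=O_*(M)$. Writing $\mathbb E_W$ and $\mathbb E_\xi$ for averages over $W^L$ and the probe, we obtain
$$\mathbb E_WZ^\top Z=\sigma_w^2\rho\,\mathbb E_\xi[G\mathbf S_{22}^{L-1}G],\qquad\|\mathbb E_WZZ^\top\|\le\frac{\sigma_w^2B}{M_{L-1}},\qquad\|W^L_{kj}A_j\|^2\le(W^L_{kj})^2B.$$
The first matrix has expected norm at most $M^{o(1)}$ by Jensen's inequality, and the other two bounds are $O_*(1)$. Applying (S.6) to the randomness of $W^L$ gives $\mathbb E\lambda_{max}\le M^{o(1)}$. Markov's inequality proves the upper bound.

### B.3 Lower bound

Put $g_t=\nabla_\theta u_1^L(t)-\mathbb E[\nabla_\theta u_1^L(t)\mid\theta]$. Given $\theta$, these vectors are i.i.d. and centered, with a covariance that we call $\Gamma$. Represent the two means subtracted in $g_s^\top g_t$ as averages over two additional independent inputs. Then (S.5) and Jensen's inequality give
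$$g_s^\top g_t=\mu T\delta_{st}+O_*(\sqrt M).$$

For $s\ne t$, the variable $(g_s^\top g_t)^2$ is $O_*(M)$ and has conditional mean $\|\Gamma\|_F^2$. Two such variables are conditionally independent unless they share an index. Their average therefore differs from $\|\Gamma\|_F^2$ by $O_2(M/\sqrt T)$. For $A=T^{-1}\sum_tg_tg_t^\top$, it follows that
$$\operatorname{tr}A=\mu T+O_P(\sqrt M),\qquad\|A\|_F^2=\mu^2T+\|\Gamma\|_F^2+O_P(\sqrt M).\tag{S.7}$$

The first output contributes $F_1=A-\bar g\bar g^\top$ to $F$, where $\bar g=T^{-1}\sum_tg_t$. Since $\mathbb E\|\bar g\|^2=\mathbb E\|g_1\|^2/T=O(1)$ and $\|A\|_F=O_P(\sqrt M)$, the estimates (S.7) also hold for $F_1$.

Finally, $\Gamma$ contains $\operatorname{Cov}(h^{L-1}\mid\theta)$ as a principal block. By A.2, this block has trace
$$M_{L-1}\mathbb E[H_{11}^{L-1}-H_{12}^{L-1}\mid\theta]=M_{L-1}(\hat q_t^{L-1}-\hat q_{st}^{L-1})+O_2(\sqrt M).$$
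The Cauchy–Schwarz inequality gives $\|\Gamma\|_F^2\ge M_{L-1}(\hat q_t^{L-1}-\hat q_{st}^{L-1})^2-O_P(\sqrt M)$. Because $F\succeq F_1\succeq0$,
$$\lambda_{max}\ge\frac{\|F_1\|_F^2}{\operatorname{tr}F_1}\ge\rho\alpha(\kappa_1-\kappa_2)+\frac{\alpha_{L-1}(\hat q_t^{L-1}-\hat q_{st}^{L-1})^2}{\alpha(\kappa_1-\kappa_2)}-O_P(M^{-1/2}).$$
This completes the proof of Theorem 3.3. ∎
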